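# Locally Private Estimation of k-Wise Statistics with a Near-Optimal Number of Users

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a $k$-wise statistic, the mean of a bounded function of $k$ independent samples, under local differential privacy. The samples come from a domain of size $N$, and each user holds only $r<k$ of them. Earlier protocols for general functions need about $N$ users, and the optimal number was not known even for $k=2$. We show that, for every fixed $k$ and every fixed accuracy, the optimal number of users is $N^{(k-r)/(k-r+1)}/\varepsilon^2$, up to a factor $O(\log^2N)$. Thus the exponent is $1-1/k$ with one sample per user, and it is $1/2$ whenever users are one sample short. Our protocol, `ResPeel`, takes one bit from each user. It extends a two-way residual correction from federated multi-objective optimization. Its analysis rests on an inequality that bounds a product of residuals even when no single residual can be made small. The lower bound holds for fully interactive protocols, and also for one-bit protocols without privacy.

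## 1 INTRODUCTION

Many quantities in data analysis compare several data points at once. Kendall's tau, the Gini mean difference and the area under the ROC curve involve pairs. Triplet losses involve triples, and common tests of independence involve four or five points. Up to scaling, such quantities have the form

$$\theta_F:=\mathbb E_{X_1,\dots,X_k\sim P}\,F(X_1,\dots,X_k),\tag{1}$$

where $P$ is an unknown distribution on a set $\mathcal X$ of size $N$, the $X_i$ are independent, and $F:\mathcal X^k\to[-1,1]$ is a known *kernel* of *degree* $k$. With direct access to the data, $O(k/\alpha^2)$ samples give accuracy $\alpha$, whatever the value of $N$.

Under local differential privacy (LDP) (Kasiviswanathan et al., 2011), the data stay with the users, who send only randomized messages to a server. If each user holds $r<k$ samples, nobody can evaluate $F$, and the domain size begins to matter. Bell et al. (2020) and Ghazi et al. (2023) developed protocols for pairs and left higher degrees open. Feldman and Ghazi (2017) showed that a polynomial dependence on $N$ is unavoidable, even for $r=k-1$.

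This work determines the exponent of that polynomial for all $k$ and $r$. Our starting point is a device that Askin et al. (2025) use to estimate the Gram matrix of a distributed Jacobian. The server broadcasts a coarse surrogate, the clients supply the terms that are linear in their own residuals, and only products of residuals are lost.

**Contributions.** Write $d=k-r$. Section 2 reviews related work and Section 3 sets up the model. Our results are as follows.

- We propose `ResPeel`, an $\varepsilon$-LDP protocol for (1) with $d+1$ rounds and one bit of upload per user (Section 4).
- We prove that it reaches any fixed accuracy with $O_k(N^{d/(d+1)}\log^2N/\varepsilon^2)$ users, for every kernel and every distribution (Section 5). To our knowledge, no earlier protocol handles all kernels with $N^{1-\Omega(1)}$ users, even for $k=2$.
- We prove that every $\varepsilon$-LDP protocol needs $\Omega_k(N^{d/(d+1)}/\varepsilon^2)$ users, however many rounds it uses. We also give lower bounds for one-bit protocols and statistical queries (Section 6).

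## 2 RELATED WORK

**Pairwise Statistics under LDP.** Bell et al. (2020) give a generic protocol for $k=2$ based on randomized response, with error polynomial in $N$. Ghazi et al. (2023) nearly characterize the noninteractive error in terms of the factorization norm of the kernel. This norm can be of order $\sqrt N$, which corresponds to about $N$ users. They also give an interactive protocol with error $O(1/(\varepsilon\sqrt n))$ when the number of users $n$ is sufficiently large. Butucea et al. (2023) show that interaction helps for the quadratic functional of a smooth density.

**$k$-Wise Queries.** Blum et al. (2003) introduced statistical queries of the form (1). Feldman and Ghazi (2017) compare different degrees in the statistical query, locally private and bounded-communication models. They separate degree $k$ from degree $k-1$ by a factor $N^{\Omega(1/k)}$, using hidden hyperplanes over a finite field. They also simulate $k$-wise queries by unary ones in two special cases: when $P$ is flat relative to a known distribution, and when $F$ has low communication complexity. Our upper bound needs neither condition. Our lower bound follows their plan of hiding an algebraic set that $k$ points determine. We replace hyperplanes by sets adapted from the subspace-evasive construction of Dvir and Lovett (2012).

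**Residual Corrections.** We take the two-way scheme from Askin et al. (2025, Appendix B), who assess its error experimentally. Related cancellations underlie one-step estimators and higher-order influence functions (Robins et al., 2008). They also appear in the interactive protocol of Ghazi et al. (2023), in two-party estimation (Gopalan et al., 2025), and in edge-private subgraph counting (Chen and Peng, 2026). The new ingredient here is a way to choose surrogates whose residual product is small when there are far fewer than $N$ users.

We also use three standard tools: the hemisphere randomizer of Duchi et al. (2018), Maurey's sampling argument (Pisier, 1981), and minimum-distance estimation (Yatracos, 1985).

## 3 PRELIMINARIES

**Notations.** Throughout, $1\le r<k$, $d=k-r$, $N\ge2$ and $0<\varepsilon\le1$. We write $[q]=\{1,\dots,q\}$. The symbols $C_k$ and $c_k$ denote positive constants that depend only on $k$ and may change between occurrences. Distributions are treated as vectors.

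We view a kernel $G$ of degree $q+r$ as a function on $\mathcal X^q\times\mathcal X^r$, with $q$ *slots* and one final *block*. It extends multilinearly:

$$G(a_1,\dots,a_q,b)=\sum_{x\in\mathcal X^q,\ z\in\mathcal X^r}G(x,z)\,a_1(x_1)\cdots a_q(x_q)\,b(z).$$

Contracting only the block gives a tensor $G(\cdot,b)\in\mathbb R^{\mathcal X^q}$. A *fiber* of $G$ is a vector in $[-1,1]^{\mathcal X}$ obtained by fixing all arguments except one slot.

**Local Privacy.** There are $n$ users. User $i$ holds $Z_i\sim P^{\otimes r}$, independently of the others. Each message depends only on its sender's data and coins, the earlier messages, and public coins. A protocol is *$\varepsilon$-LDP* if replacing one user's whole tuple changes the probability of any set of transcripts by a factor of at most $e^\varepsilon$. Users may speak many times. The protocol is *noninteractive* if each user sends one message that does not depend on the other messages.

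Let $n^*(N,k,r,\varepsilon,\alpha)$ be the least $n$ such that every kernel $F$ admits an $\varepsilon$-LDP protocol with $\mathbb E|\hat\theta-\theta_F|\le\alpha$ for all $P$.

**Plug-in Estimation.** The standard approach finds a distribution $\mu$ that nearly agrees with $P$ on every one-variable restriction of $F$, and returns $F(\mu,\dots,\mu)$. A private histogram achieves constant accuracy in this way with $O_k(N\log N/\varepsilon^2)$ users.

**Two-Way Residual Correction.** For $k=2$ and public distributions $\mu,\nu$, the expansion used by Askin et al. (2025) becomes

$$F(P,P)=\underbrace{F(P,\nu)+F(\mu,P)-F(\mu,\nu)}_{\text{mean of a function of one sample}}+\underbrace{F(P-\mu,P-\nu)}_{\text{product of residuals}}.\tag{2}$$

Two obstacles remain. First, with $o(N)$ users we cannot expect either residual to be small against all fibers. Second, for larger $k$ the correction terms may themselves involve more than $r$ samples. The protocol below overcomes both.

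## 4 PROPOSED ALGORITHM

`ResPeel` (Algorithm 1) lowers the degree of the kernel by one in each round. When the degree reaches $r$, users can evaluate the kernel themselves.

> **Algorithm 1: `ResPeel`**
>
> 1. **Input:** kernel $F$, group size $m$, sparsity $s\in[N]$, resolution $\delta\in(0,1]$.
> 2. **Initialize:** $G_k\gets F$.
> 3. **For** $\ell=k,k-1,\dots,r+1$, with $G=G_\ell$ and $q=\ell-r$:
>    - (a) $\hat P\gets$ `BitSketch`$(z\mapsto e_{z_1},\ 1)$, where $e_x\in\mathbb R^{\mathcal X}$ is a standard basis vector.
>    - (b) $\hat W\gets$ `BitSketch`$(z\mapsto G(\cdot,z),\ N^{q/2})$.
>    - (c) Let $\mu$ minimize $\|\hat P-\mu\|_{\rm sp}$ over distributions on $\mathcal X$.
>    - (d) Let $\nu$ minimize $\|\hat W-G(\cdot,\nu)\|_{\rm fl}$ over distributions on $\mathcal X^r$.
>    - (e) Broadcast $\mu,\nu$ and define $G_{\ell-1}$ by (5).
> 4. **Return** $\hat\theta=2^{kd}\cdot$ `BitSketch`$(z\mapsto G_r(z),\ 1)$.

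We now describe the subroutine, the two seminorms, and the update of the kernel.

**`BitSketch`.** This subroutine estimates the mean of a public vector-valued map. Each call uses a fresh group of $m$ users.

> **Algorithm 2: `BitSketch`**
>
> 1. **Input:** a map $\Phi:\mathcal X^r\to\mathbb R^M$ and a bound $\rho\ge\max_z\|\Phi(z)\|_2$.
> 2. Append one coordinate to $\Phi(z)$ to obtain a vector $\bar\Phi(z)$ of norm exactly $\rho$.
> 3. For each user $i$ in the group, draw a public $\gamma_i\sim\mathcal N(0,I_{M+1})$.
> 4. User $i$ computes $\operatorname{sign}\langle\gamma_i,\bar\Phi(Z_i)\rangle$, negates it with probability $1/(1+e^\varepsilon)$, and sends the result $y_i$.
> 5. **Return** the first $M$ coordinates of $\dfrac{\rho\sqrt{\pi/2}}{m\tanh(\varepsilon/2)}\sum_iy_i\gamma_i$.

**Sparse and Flat Tests.** Let $\mathcal G_\delta$ be the set of all averages of $\lceil2\log(4N)/\delta^2\rceil$ vectors, each of which is a fiber of $G$ or the negative of one. Repetitions are allowed.

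For $g\in\mathbb R^{\mathcal X}$, let $S_g$ consist of $s$ coordinates on which $|g|$ is largest, with ties broken in a fixed order. Let $\lambda(g)=\max_{x\notin S_g}|g(x)|$, with $\lambda(g)=0$ if $s=N$. Taking $\operatorname{sign}(0)=1$, define

$$Tg=\operatorname{sign}(g)\,\big(|g|-\lambda(g)\big)_+,\qquad u_g=\tfrac1s\operatorname{sign}(g)\,\mathbf 1_{S_g}.$$

The vector $Tg$ is *sparse*: it has at most $s$ nonzero entries. The vector $u_g$ is *flat*: $\|u_g\|_1=1$ and $\|u_g\|_2=s^{-1/2}$. They are linked by

$$\|g-Tg\|_\infty\le\lambda(g)\le\langle u_g,g\rangle.\tag{3}$$

The seminorms in Algorithm 1 are

$$\|a\|_{\rm sp}=\max_{g\in\mathcal G_\delta}|\langle a,Tg\rangle|,\qquad \|W\|_{\rm fl}=\max_{g_1,\dots,g_q\in\mathcal G_\delta}|\langle W,u_{g_1}\otimes\cdots\otimes u_{g_q}\rangle|.\tag{4}$$

Inequality (3) explains this choice. If a residual correlates with $g$, then either the sparse test $Tg$ detects it, or the flat vector $u_g$ correlates with $g$ about as well. In the second case, $u_g$ can take the residual's place in that slot. After $q$ such exchanges, only a flat test remains.

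**Lowering the Degree.** For nonempty $J\subseteq[q+1]$, form $G^J$ by averaging $G$ over $\mu$ in every slot indexed by $J$, and over $\nu$ in the block if $q+1\in J$. At most $\ell-1$ arguments remain. After relabeling them and adding unused arguments, we regard $G^J$ as a kernel on $\mathcal X^{\ell-1}$. Set

$$G_{\ell-1}=2^{-k}\sum_{J\ne\emptyset}(-1)^{|J|+1}G^J.\tag{5}$$

Since $q+1\le k$, this kernel takes values in $[-1,1]$. Multilinear expansion gives the following extension of (2):

$$\theta_{G_\ell}=2^k\theta_{G_{\ell-1}}+R_\ell,\qquad R_\ell:=G_\ell(P-\mu,\dots,P-\mu,\;P^{\otimes r}-\nu).\tag{6}$$

**Proposition 1 (Privacy and communication).** *`ResPeel` is $\varepsilon$-LDP. It uses $d+1$ rounds and $(2d+1)m$ users, each of whom uploads one bit.*

**Proof.** Steps (a) and (b) run in the same round. Each user sends one bit, and the probability of either value lies between $1/(1+e^\varepsilon)$ and $e^\varepsilon/(1+e^\varepsilon)$. ∎

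## 5 THEORETICAL ANALYSIS

**Assumptions.** We assume only that $|F|\le1$. The kernel need not be symmetric, and $P$ is arbitrary.

**Theorem 1 (Error of `ResPeel`).** *For all $m\ge1$, $s\in[N]$ and $\delta\in(0,1]$,*

$$\mathbb E|\hat\theta-\theta_F|\le C_k\Bigg(\underbrace{\delta}_{\text{Net Error}}+\underbrace{\frac{\sqrt s\,\log N\,\log(2/\delta)}{\varepsilon\sqrt m}}_{\text{Sparse Test Error}}+\underbrace{\mathbf 1_{\{s<N\}}\,\frac{(N/s)^{d/2}\log N}{\delta\,\varepsilon\sqrt m}}_{\text{Flat Test Error}}\Bigg).\tag{7}$$

**Proof.** See Appendix A.

Ignoring logarithms, $\varepsilon$ and $\delta$, the sparse tests cost $s$ users and the flat tests cost $(N/s)^d$ users. The two costs balance at $s=N^{d/(d+1)}$.

**Corollary 1 (Number of users).** *For every $\alpha\in(0,1)$,*

$$n^*(N,k,r,\varepsilon,\alpha)\le C_k\,\frac{N^{d/(d+1)}\,\log^2N\,\log^2(2/\alpha)}{\varepsilon^2\,\alpha^{2+2/(d+1)}}.\tag{8}$$

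At constant accuracy with one sample per user, pairwise statistics therefore need about $\sqrt N$ users, and triplet statistics need about $N^{2/3}$.

The guarantee also holds for fixed datasets. For $x_1,\dots,x_n\in\mathcal X$, the *U-statistic* $U_F$ is the average of $F(x_{i_1},\dots,x_{i_k})$ over all tuples of distinct indices.

**Corollary 2 (Fixed datasets).** *Let $r=1$, and let $n$ be at least the right-hand side of (8) with a suitable $C_k$. There is a $k$-round $\varepsilon$-LDP protocol, with at most $2k$ bits of upload per user, that satisfies $\mathbb E|\hat\theta-U_F|\le\alpha$ on every dataset.*

## 6 LOWER BOUNDS

We consider two further models. In a *sequential one-bit protocol*, each user sends one bit, which may depend on earlier bits and public coins. Privacy is not required. An *$r$-wise statistical query* of tolerance $\tau$ is a function $\psi:\mathcal X^r\to[-1,1]$. It may be answered by any number within $\tau$ of $\mathbb E_{P^{\otimes r}}\psi$.

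**Theorem 2 (Optimality of the exponent).** *Let $N$ be sufficiently large in terms of $k$. There is a symmetric kernel $F$ such that achieving $\mathbb E|\hat\theta-\theta_F|\le1/2$ for all $P$ requires:*

1. *$n\ge c_kN^{d/(d+1)}/\varepsilon^2$ users, for any $\varepsilon$-LDP protocol;*
2. *$n\ge c_kN^{d/(d+1)}$ users, for any sequential one-bit protocol;*
3. *at least $c_k\tau^2N^{d/(d+1)}$ queries, for any algorithm using $r$-wise statistical queries of tolerance $\tau$.*

*For $r=1$, parts 1 and 2 also hold with $U_F$ in place of $\theta_F$.*

**Proof.** See Appendix B.

Combining Corollary 1 and Theorem 2 gives our main result.

**Corollary 3 (Sample complexity).** *Fix $k$, $r$ and $\alpha\in(0,1/2]$. There are constants $c,C>0$ such that, for all large $N$ and all $\varepsilon\in(0,1]$,*

$$c\,\frac{N^{(k-r)/(k-r+1)}}{\varepsilon^2}\;\le\;n^*(N,k,r,\varepsilon,\alpha)\;\le\;C\,\frac{N^{(k-r)/(k-r+1)}\log^2N}{\varepsilon^2}.$$

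*The same bounds, with $\varepsilon=1$, hold for sequential one-bit protocols.*

A user with $k$ samples can evaluate $F$, so $O(1/\varepsilon^2)$ such users suffice. Removing one sample from each user therefore costs a factor of $\sqrt N$, up to logarithms, for every $k$.

With one sample per user, the improvement over plug-in estimation requires interaction. The next statement is in line with the lower bounds of Kasiviswanathan et al. (2011) and Ghazi et al. (2023). We include a proof in Appendix B for completeness.

**Proposition 2 (Noninteractive protocols).** *For $r=1$, $k\ge2$ and $N\ge6$, there is a kernel for which every noninteractive $\varepsilon$-LDP protocol with expected error at most $1/4$ needs $\Omega(N/\varepsilon^2)$ users.*

## 7 CONCLUDING REMARKS

We determined, up to a factor $O(\log^2N)$, how many users are needed to estimate an arbitrary $k$-wise statistic to fixed accuracy under local privacy. The answer covers every number of samples per user.

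Some questions remain. We do not know the optimal dependence on $\alpha$, or whether the logarithmic factors and all $d+1$ rounds are needed. Our guarantees concern users and upload, and do not cover download or computation. In particular, steps (c) and (d) are linear programs with $N^{O_k(\log N/\delta^2)}$ constraints, and a polynomial-time server is left for future work.

# Appendix

## A PROOF OF THE UPPER BOUND

### A.1 Definitions

Write $\|\cdot\|_{\psi_2}$ for the subgaussian norm. Let $\operatorname{Cov}(A,t)$ be the least number of Euclidean balls of radius $t$ that cover $A$. We use three standard facts (Vershynin, 2018, Chapters 2 and 8), in which $C$ is an absolute constant.

- **(F1)** If the $Y_i$ are independent, then $\|\sum_i(Y_i-\mathbb EY_i)\|_{\psi_2}^2\le C\sum_i\|Y_i\|_{\psi_2}^2$.
- **(F2)** For any $Y_1,\dots,Y_M$, we have $\mathbb E\max_i|Y_i|\le C\sqrt{\log(2M)}\,\max_i\|Y_i\|_{\psi_2}$.
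- **(F3)** (Dudley's inequality.) Let $\xi$ be a centered random vector with $\|\langle\xi,v\rangle\|_{\psi_2}\le\beta\|v\|_2$ for all $v$. If $A$ is finite and contains $0$, then $\mathbb E\max_{v\in A}|\langle\xi,v\rangle|\le C\beta\int_0^\infty\sqrt{\log\operatorname{Cov}(A,t)}\,dt$.

In the lemmas below, $G$ is a fixed kernel of degree $q+r\le k$ with $q\ge1$. Let $\mathcal F$ be the convex hull of its fibers and their negatives. Note that $\mathcal G_\delta\subseteq\mathcal F$.

### A.2 Intermediate Lemmas

**Lemma 1 (Sketch).** *Suppose the inputs $Z_i$ of the group are independent, but not necessarily identically distributed. The output $\hat\Phi$ of `BitSketch` has mean $\frac1m\sum_i\mathbb E\Phi(Z_i)$. For all $v$,*

$$\|\langle\hat\Phi-\mathbb E\hat\Phi,v\rangle\|_{\psi_2}\le\frac{C\rho\|v\|_2}{\varepsilon\sqrt m}.$$

**Lemma 2 (Net).** *Let $\delta\in(0,1]$. Every $f\in\mathcal F$ has some $g\in\mathcal G_\delta$ with $\|f-g\|_\infty\le\delta$. Moreover, $\log|\mathcal G_\delta|\le C_k\delta^{-2}\log^2N$.*

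**Lemma 3 (Product of residuals).** *If $\|a\|_1\le1$ and $\|b\|_1\le1$, then*

$$|G(a,\dots,a,b)|\le q\big(\|a\|_{\rm sp}+2\delta\big)+\mathbf 1_{\{s<N\}}\|G(\cdot,b)\|_{\rm fl}.$$

**Lemma 4 (Noise in the tests).** *Let $W=G(\cdot,P^{\otimes r})$. The estimates in steps (a) and (b) satisfy*

$$\mathbb E\|\hat P-P\|_{\rm sp}\le C_k\frac{\sqrt s\,\log N\,\log(2/\delta)}{\varepsilon\sqrt m},\qquad \mathbb E\|\hat W-W\|_{\rm fl}\le C_k\frac{(N/s)^{q/2}\log N}{\delta\,\varepsilon\sqrt m}.$$

The proofs are in Appendix A.4.

### A.3 Proofs of Main Statements

**Proof of Theorem 1.** Fix a round $\ell$ and condition on all earlier rounds. Then $G=G_\ell$ is fixed and the users of this round are fresh, so Lemma 4 applies.

The distribution $P$ is feasible in step (c), and $P^{\otimes r}$ is feasible in step (d). The triangle inequality gives

$$\|P-\mu\|_{\rm sp}\le2\|\hat P-P\|_{\rm sp},\qquad\|G(\cdot,P^{\otimes r}-\nu)\|_{\rm fl}\le2\|\hat W-W\|_{\rm fl}.$$

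Apply Lemma 3 with $a=(P-\mu)/2$ and $b=(P^{\otimes r}-\nu)/2$. This yields

$$|R_\ell|\le2^{q+1}\Big(q\|\hat P-P\|_{\rm sp}+2q\delta+\mathbf 1_{\{s<N\}}\|\hat W-W\|_{\rm fl}\Big).$$

Since $q\le d$ and $s\le N$, Lemma 4 bounds $\mathbb E|R_\ell|$ by the right-hand side of (7).

Unrolling (6), we obtain

$$\theta_F=2^{kd}\theta_{G_r}+\sum_{\ell=r+1}^k2^{k(k-\ell)}R_\ell.$$

By Lemma 1, the last call estimates $\theta_{G_r}$ with expected error at most $C/(\varepsilon\sqrt m)$. The second term of (7) absorbs this error. Summing the $d+1$ contributions proves the theorem. ∎

**Proof of Corollary 1.** Put $s_0=N^{d/(d+1)}\delta^{-2/(d+1)}\ge1$, so that $(N/s_0)^d\delta^{-2}=s_0$. Choose

$$s=\min\{N,\lceil s_0\rceil\},\qquad m=\left\lceil\frac{s_0\log^2N\,\log^2(2/\delta)}{\varepsilon^2\delta^2}\right\rceil.$$

Since $s\le2s_0$, the second term of (7) is $O(\delta)$. If $s<N$, then $s\ge s_0$, so the third term is also $O(\delta)$. Take $\delta=c_k\alpha$ and use Proposition 1. ∎

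**Proof of Corollary 2.** Let $P$ be the empirical distribution of the dataset. Run Algorithm 1 with all $n$ users in each of its $2k-1$ calls. Each call uses fresh coins and privacy parameter $\varepsilon/(2k)$. By composition, the protocol is $\varepsilon$-LDP.

Lemma 1 covers deterministic inputs, so the proofs above apply with $m=n$. Finally, $k$ independent uniform indices contain a repetition with probability at most $\binom k2/n$. Hence $|U_F-\theta_F|\le k^2/n$. For large enough $C_k$, this difference and the estimation error are each at most $\alpha/2$. ∎

### A.4 Proofs of Intermediate Lemmas

**Proof of Lemma 1.** For a unit vector $u$, we have $\mathbb E[\gamma\operatorname{sign}\langle\gamma,u\rangle]=\sqrt{2/\pi}\,u$. The random negation multiplies this mean by $\tanh(\varepsilon/2)$. This proves the formula for $\mathbb E\hat\Phi$.

Pad $v$ with a zero coordinate. Since $|y_i\langle\gamma_i,v\rangle|=|\langle\gamma_i,v\rangle|$, each variable $y_i\langle\gamma_i,v\rangle$ has subgaussian norm at most $C\|v\|_2$. These variables are independent. Apply (F1) and $\tanh(\varepsilon/2)\ge\varepsilon/3$. ∎

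**Proof of Lemma 2.** Write $f$ as the expectation of a random signed fiber. Let $g$ be the average of $L=\lceil2\log(4N)/\delta^2\rceil$ independent copies. Hoeffding's inequality and a union bound give

$$\Pr[\|f-g\|_\infty>\delta]\le2Ne^{-L\delta^2/2}\le\tfrac12,$$

so a suitable $g$ exists. There are at most $2kN^{k-1}$ signed fibers, and hence $|\mathcal G_\delta|\le(2kN^{k-1})^L$. ∎

**Proof of Lemma 3.** We choose flat vectors $u_1,\dots,u_q$ one at a time and track

$$t_i=|G(u_1,\dots,u_i,a,\dots,a,b)|.$$

Given $u_1,\dots,u_{i-1}$, leave slot $i$ open and set

$$f=G(u_1,\dots,u_{i-1},\,\cdot\,,a,\dots,a,b)\in\mathbb R^{\mathcal X}.$$

Every contracted vector has $\ell_1$ norm at most one, so $f\in\mathcal F$. By Lemma 2, choose $g\in\mathcal G_\delta$ with $\|f-g\|_\infty\le\delta$, and put $u_i=u_g$. Then (3) gives

$$\begin{aligned}
t_{i-1}=|\langle a,f\rangle|&\le\delta+|\langle a,Tg\rangle|+\lambda(g)\\
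&\le\delta+\|a\|_{\rm sp}+\langle u_g,g\rangle\\
&\le2\delta+\|a\|_{\rm sp}+|\langle u_g,f\rangle|\\
&=2\delta+\|a\|_{\rm sp}+t_i.
\end{aligned}$$

Sum over $i\in[q]$ and note that $t_q\le\|G(\cdot,b)\|_{\rm fl}$ by (4). This proves the claim for $s<N$. If $s=N$, then $\lambda(g)=0$, and the first line with $i=1$ already suffices. ∎

**Proof of Lemma 4.** Order statistics are $1$-Lipschitz in the supremum norm, so $|\lambda(g)-\lambda(g')|\le\|g-g'\|_\infty$. Soft thresholding is $1$-Lipschitz in both its argument and its threshold. Thus $\|Tg-Tg'\|_\infty\le2\|g-g'\|_\infty$. This difference has at most $2s$ nonzero entries, so

$$\|Tg-Tg'\|_2\le\sqrt{8s}\,\|g-g'\|_\infty.$$

Let $A=\{Tg:g\in\mathcal G_\delta\}\cup\{0\}$. This set lies in the ball of radius $\sqrt s$ about the origin. For $x\in(0,1]$,

$$\operatorname{Cov}(A,\sqrt{8s}\,x)\le1+|\mathcal G_{\max(x,\delta)}|.$$

For $x\ge\delta$ this follows from Lemma 2, and for $x<\delta$ it follows by counting the points of $A$. Lemma 1 with $\rho=1$ and (F3) now give

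$$\mathbb E\|\hat P-P\|_{\rm sp}\le\frac{C_k\sqrt s\,\log N}{\varepsilon\sqrt m}\int_0^1\frac{dx}{\max(x,\delta)}.$$

The integral equals $1+\log(1/\delta)$, which proves the first bound.

For the second bound, there are at most $|\mathcal G_\delta|^q$ flat tests, each of Euclidean norm $s^{-q/2}$. Apply Lemma 1 with $\rho=N^{q/2}$, then (F2) and Lemma 2. ∎

## B PROOFS OF THE LOWER BOUNDS

### B.1 Definitions

By Bertrand's postulate, choose a prime $p$ with $\frac12N^{1/(d+1)}\le p\le N^{1/(d+1)}$. For large $N$ we have $p\ge10k^2$. Identify a subset of $\mathcal X$ with $\mathbb F_p^d\times\mathbb F_p$. For $x\in\mathbb F_p^d$ and $i\in[k]$, define

$$L_i(x)=\sum_{t=1}^di^{\,t-1}x_t,\qquad\varphi(x)=\big(L_1(x),L_2(x)^2,\dots,L_k(x)^k\big)\in\mathbb F_p^k.$$

Any $d$ of the forms $L_i$ are linearly independent, by the Vandermonde determinant.

For $h\in\mathbb F_p^k$, let $P_h$ be the law of $(x,\langle h,\varphi(x)\rangle)$ with $x$ uniform. Averages over $h$ are always uniform. Put

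$$Q_0=\mathbb E_hP_h^{\otimes r},\qquad K=k^d,\qquad w=rK(1+K)^{r-1}p^{-d}\le C_kN^{-d/(d+1)}.$$

Fix $\sigma:\mathbb F_p^k\to\{\pm1\}$ with $|\mathbb E_h\sigma(h)|\le p^{-k}$.

We define the kernel on $k$ points $(x_i,y_i)$. If the vectors $\varphi(x_i)$ are linearly independent, exactly one $h$ satisfies $\langle h,\varphi(x_i)\rangle=y_i$ for all $i$, and we set $F=\sigma(h)$. On all other inputs we set $F=0$. This kernel is symmetric.

### B.2 Intermediate Lemmas

Lemma 5 is a parametrized variant of the construction of Dvir and Lovett (2012).

**Lemma 5 (Evasiveness).** *Let $x$ be uniform in $\mathbb F_p^d$, and let $V$ be a proper linear subspace of $\mathbb F_p^k$. Then $\Pr[\varphi(x)\in V]\le k/p$. If $\dim V\le r$, then $\Pr[\varphi(x)\in V]\le Kp^{-d}$.*

**Lemma 6 (Few representations).** *Let $x_1,\dots,x_r$ be independent and uniform in $\mathbb F_p^d$. For every nonzero $\chi\in\mathbb F_p^k$,*

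$$\mathbb E\,\#\Big\{c\in\mathbb F_p^r:\sum_ic_i\varphi(x_i)=\chi\Big\}\le w.$$

**Lemma 7 (One user reveals little).** *For every $\psi:\mathcal X^r\to\mathbb R$,*

$$\operatorname{Var}_h\big(\mathbb E_{P_h^{\otimes r}}\psi\big)\le w\operatorname{Var}_{Q_0}(\psi).$$

The proofs are in Appendix B.4.

### B.3 Proofs of Main Statements

**Proof of Theorem 2.** By Lemma 5, the images under $\varphi$ of $k$ independent uniform points are linearly dependent with probability at most $k^2/p\le1/10$. So under $P_h$ we have $|\theta_F-\sigma(h)|\le1/10$. For $r=1$ we likewise have $\mathbb E|U_F-\sigma(h)|\le1/10$.

We may assume that $\hat\theta\in[-1,1]$ and that the transcript includes the output and the public coins. Let $\Pi_h$ be the law of the transcript under $P_h$. Let $\Pi_0$ be its law when the users' tuples are drawn independently from $Q_0$. Suppose that

$$\mathbb E_h\operatorname{TV}(\Pi_0,\Pi_h)\le1/10.\tag{9}$$

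Under $\Pi_0$, the output is independent of $h$. Therefore

$$\mathbb E_h\mathbb E_{\Pi_0}|\hat\theta-\sigma(h)|=1-\mathbb E_{\Pi_0}\hat\theta\cdot\mathbb E_h\sigma(h)\ge1-p^{-k}.$$

This loss lies in $[0,2]$. By (9), the average error for either target is at least $1-p^{-k}-\frac2{10}-\frac1{10}>\frac12$. It remains to prove (9) in each model when the resources fall below the stated bound.

*Part 1.* The likelihood of a transcript $\pi$ factors into a term that does not depend on the data and one term for each user. Hence, for inputs $z_1,\dots,z_n$, its density with respect to $\Pi_0$ has the form

$$\prod_{i=1}^n\psi_i^\pi(z_i),\qquad\text{where }\mathbb E_{Q_0}\psi_i^\pi=1.$$

For almost every $\pi$, privacy gives $\psi_i^\pi(z)\le e^\varepsilon\psi_i^\pi(z')$ for all $z,z'$. Thus $\psi_i^\pi$ takes values in $[e^{-\varepsilon},e^\varepsilon]$.

Put $v_i(h)=\mathbb E_{P_h^{\otimes r}}\psi_i^\pi$, so that $d\Pi_h/d\Pi_0=\prod_iv_i(h)$. For fixed $\pi$, we have $\mathbb E_hv_i(h)=1$. Lemma 7 gives

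$$\operatorname{Var}_hv_i(h)\le w(e^\varepsilon-1)^2\le4w\varepsilon^2.$$

For $v\ge e^{-1}$, we have $-\log v\le1/v-1\le(1-v)+e(v-1)^2$. Since $\Pi_0$ does not depend on $h$, we may exchange the two averages:

$$\mathbb E_h\operatorname{KL}(\Pi_0\,\|\,\Pi_h)=\sum_i\mathbb E_{\pi\sim\Pi_0}\mathbb E_h[-\log v_i(h)]\le11\,nw\varepsilon^2.$$

The inequalities of Pinsker and Jensen give (9) whenever $nw\varepsilon^2\le1/550$.

*Part 2.* Given the past, let $\psi_i(z)\in[0,1]$ be the probability that the $i$th speaker sends $1$ on input $z$. Write $b_i=\mathbb E_{Q_0}\psi_i$, and set

$$\kappa_i(h)=\frac{(\mathbb E_{P_h^{\otimes r}}\psi_i-b_i)^2}{b_i(1-b_i)}.$$

If $b_i\in\{0,1\}$, the numerator vanishes for every $h$, and we set $\kappa_i(h)=0$. Since $\operatorname{Var}_{Q_0}\psi_i\le b_i(1-b_i)$, Lemma 7 gives $\mathbb E_h\kappa_i(h)\le w$ for every past.

Fix $h$. Let $\Lambda_i$ be the likelihood ratio of $\Pi_h$ to $\Pi_0$ after $i$ bits. Under $\Pi_0$, both $\Lambda_i$ and $\Lambda_i^2/\prod_{j\le i}(1+\kappa_j)$ are martingales with mean one.

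Let $\eta=10^{-3}$, and let $t$ be the largest $i\le n$ with $\sum_{j\le i}\kappa_j\le\eta$. This is a stopping time, because $\kappa_{i+1}$ is determined by the history up to step $i$. Hence $\mathbb E\Lambda_t=1$ and $\mathbb E\Lambda_t^2\le e^\eta$. It follows that

$$\operatorname{TV}(\Pi_0,\Pi_h)=\mathbb E_{\Pi_0}(1-\Lambda_n)_+\le\sqrt{e^\eta-1}+\Pr_{\Pi_0}\Big[\sum_{i\le n}\kappa_i(h)>\eta\Big].$$

By Markov's inequality, the average over $h$ is at most $0.04+nw/\eta$. This gives (9) whenever $nw\le\eta/20$.

*Part 3.* Here let $\Pi_0$ describe the run in which every query $\psi$ receives the answer $\mathbb E_{Q_0}\psi$. Under $P_h$, let the oracle give that same answer whenever the tolerance permits it.

Fix the algorithm's coins. The queries along the reference run do not depend on $h$. By Lemma 7 and Chebyshev's inequality, each reference answer is invalid for at most a $w/\tau^2$ fraction of the values of $h$. With at most $\tau^2/(10w)$ queries, the two runs therefore agree with probability at least $9/10$. This proves (9). ∎

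**Proof of Proposition 2.** It suffices to treat $k=2$, since a kernel may ignore some of its arguments. Choose $M=2^t$ with $3M\le N<6M$. The domain consists of pointers $y\in\mathbb F_2^t$ and labeled points $(x,b)\in\mathbb F_2^t\times\{\pm1\}$.

Let $F$ equal $b(-1)^{\langle x,y\rangle}$ on a pointer and a labeled point, in either order, and let it be zero otherwise. For $\zeta\in\{\pm1\}$, let $P_{y,\zeta}$ output $y$ with probability $1/2$. Otherwise it outputs $(x,\zeta(-1)^{\langle x,y\rangle})$ with $x$ uniform. Then $\theta_F=\zeta/2$.

Condition on the public coins and fix a user. Take the law of that user's message on one fixed input as the reference measure. At a given message, let $\psi(z)\in[e^{-\varepsilon},e^\varepsilon]$ be the density under input $z$. The densities under $P_{y,1}$ and $P_{y,-1}$ differ by

$$\tfrac12\,\mathbb E_x\big[(-1)^{\langle x,y\rangle}\big(\psi(x,1)-\psi(x,-1)\big)\big].$$

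By Parseval's identity, the mean square of this difference over $y$ is $O(\varepsilon^2/M)$. Both densities are at least $e^{-1}$. So the average $\chi^2$ divergence between the two message laws is $O(\varepsilon^2/M)$, and the same bound holds for the KL divergence.

The messages are independent, so the average KL divergence between the transcripts is $O(n\varepsilon^2/M)$. If $n\le cN/\varepsilon^2$ for a small constant $c$, some $y$ gives total variation distance at most $1/4$. The two targets differ by $1$. One of them therefore incurs expected error at least $\frac12(1-\frac14)>\frac14$. ∎

### B.4 Proofs of Intermediate Lemmas

**Proof of Lemma 5.** The coordinates of $\varphi$ are nonzero polynomials of distinct degrees, all at most $k$. Any nontrivial linear combination of them is therefore a nonzero polynomial of degree at most $k$. The first claim follows from the Schwartz–Zippel lemma.

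If $\dim V\le r$, then $d$ independent linear forms vanish on $V$. By row reduction, we may assume that their last nonzero coefficients equal $1$ and occur at distinct positions $i_1,\dots,i_d$. Use $y_t=L_{i_t}(x)$, for $t\in[d]$, as coordinates on $\mathbb F_p^d$. On the set $Z=\{x:\varphi(x)\in V\}$, we then have

$$y_t^{\,i_t}=\text{a polynomial in }y_1,\dots,y_d\text{ of total degree less than }i_t\qquad(t\in[d]).$$

On $Z$, any monomial divisible by some $y_t^{i_t}$ can thus be rewritten using monomials of smaller total degree. Every function $Z\to\mathbb F_p$ is a polynomial. So the space of these functions, which has dimension $|Z|$, is spanned by the monomials in which each $y_t$ has exponent less than $i_t$. Hence $|Z|\le\prod_ti_t\le K$. ∎

**Proof of Lemma 6.** Let $V_i$ be the span of $\varphi(x_1),\dots,\varphi(x_i)$, with $V_0=\{0\}$. Set $\rho_i=p$ if $\varphi(x_i)\in V_{i-1}$, and $\rho_i=1$ otherwise. Let $E_i$ be the event that $\chi\in V_i\setminus V_{i-1}$. The number of representations equals

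$$\mathbf 1_{\{\chi\in V_r\}}\,p^{\,r-\dim V_r}=\sum_{i=1}^r\mathbf 1_{E_i}\prod_{j=1}^r\rho_j.$$

By Lemma 5,

$$\mathbb E[\rho_j\mid x_1,\dots,x_{j-1}]\le1+Kp^{1-d}\le1+K.$$

On $E_i$ we have $\rho_i=1$ and $\varphi(x_i)\in V_{i-1}+\operatorname{span}(\chi)$. This subspace has dimension at most $r$, so Lemma 5 also gives

$$\mathbb E[\mathbf 1_{E_i}\rho_i\mid x_1,\dots,x_{i-1}]\le Kp^{-d}.$$

Taking conditional expectations in reverse order bounds the mean of each of the $r$ summands by $K(1+K)^{r-1}p^{-d}$. ∎

**Proof of Lemma 7.** Subtract $\mathbb E_{Q_0}\psi$ from $\psi$, and then set $\psi=0$ outside the support of $Q_0$. Neither change affects the two variances.

Write a tuple as $(\mathbf x,\mathbf y)\in(\mathbb F_p^d)^r\times\mathbb F_p^r$. Under $Q_0$, the point $\mathbf x$ is uniform. Given $\mathbf x$, the vector $\mathbf y$ is uniform on a subspace of $\mathbb F_p^r$. So on its support, $Q_0$ has density at least one with respect to the uniform measure. Hence

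$$\mathbb E_{\rm unif}\,\psi^2\le\mathbb E_{Q_0}\psi^2=\operatorname{Var}_{Q_0}(\psi).$$

Let $\omega$ be a primitive $p$th root of unity, and expand $\psi(\mathbf x,\mathbf y)=\sum_{c\in\mathbb F_p^r}\hat\psi_{\mathbf x}(c)\,\omega^{\langle c,\mathbf y\rangle}$. Put $B_{\mathbf x}(\chi)=\{c:\sum_ic_i\varphi(x_i)=\chi\}$. Substituting $y_i=\langle h,\varphi(x_i)\rangle$ gives

$$\mathbb E_{P_h^{\otimes r}}\psi=\sum_{\chi\in\mathbb F_p^k}A(\chi)\,\omega^{\langle h,\chi\rangle},\qquad A(\chi)=\mathbb E_{\mathbf x}\sum_{c\in B_{\mathbf x}(\chi)}\hat\psi_{\mathbf x}(c).$$

For $\chi\ne0$, the Cauchy–Schwarz inequality and Lemma 6 give

$$|A(\chi)|^2\le w\;\mathbb E_{\mathbf x}\sum_{c\in B_{\mathbf x}(\chi)}|\hat\psi_{\mathbf x}(c)|^2.$$

For fixed $\mathbf x$, the sets $B_{\mathbf x}(\chi)$ are disjoint. Applying Parseval's identity first in $h$ and then in $\mathbf y$, we conclude that

$$\operatorname{Var}_h\big(\mathbb E_{P_h^{\otimes r}}\psi\big)=\sum_{\chi\ne0}|A(\chi)|^2\le w\,\mathbb E_{\rm unif}\,\psi^2\le w\operatorname{Var}_{Q_0}(\psi).\qquad∎$$
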